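# THE PROBABILITY OF ILL-CONDITIONING FOR THE BEST MULTILINEAR RANK APPROXIMATION OF A TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity of the best rank-$(r_1,\dots,r_d)$ approximation is studied for an arbitrary real $n_1\times\dots\times n_d$ tensor perturbed by Gaussian noise. Assume that $d\ge3$, that the rank is attainable, and that $n_i\ge r_i+2$ in every mode. For fixed dimensions, signal, and noise level, the probability that the first order condition number exceeds $t$ is shown to be asymptotic to a positive multiple of $t^{-5/2}$. For the condition number that admits perturbations of any size, the corresponding power is $t^{-1}$. For matrices both probabilities are of order $t^{-2}$. Under the same assumptions, the Hessian at a best approximation is singular on a set of codimension two, the generic singularity is a cusp, and the gaps between the mode singular values of a typical ill-conditioned tensor do not tend to zero. Explicit tail bounds, with the powers $t^{-2}$ and $t^{-1}$ and polynomial constants, are given under the weaker assumption $n_i>r_i$.

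**Key words.** tensor, multilinear rank, best approximation, perturbation theory, condition number, smoothed analysis, third order optimality conditions, cusp

**AMS subject classifications.** 15A69, 65F35, 65K10, 60D05, 14P10

**1. Introduction.** Given a tensor $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$, we consider the approximation problem

$$\min_{\mathcal B\in\mathbb V}\|\mathcal A-\mathcal B\|,\qquad \mathbb V=\{\mathcal B\mid \operatorname{rank}(\mathcal B)\le(r_1,\dots,r_d)\},\tag{1.1}$$

with the multilinear rank and the Frobenius norm. This is the least squares problem of the Tucker model; see [10, 21] for algorithms and applications. Throughout the paper it is assumed that

$$1\le r_i<n_i,\qquad r_i\le\bar r_i:=\prod_{j\ne i}r_j,\qquad i=1,\dots,d.\tag{1.2}$$

The second condition says that the rank is attained by some tensor.

For $d=2$ the solution is the truncated singular value decomposition (SVD), and its sensitivity is determined by the gap $\sigma_r-\sigma_{r+1}$. For third order tensors a first order perturbation theory was developed by De Lathauwer [9] and by Eldén and Savas [13]. In [13] the gap is generalized to an eigenvalue of a scaled Hessian, which is then estimated using gaps between mode singular values. That paper also gives an example with a singular Hessian, compares it to a defective eigenvalue problem, and leaves the geometry near such points for future research. This raises three questions: how often is (1.1) ill-conditioned, what does an ill-conditioned instance look like, and how much of the instability does the Hessian detect?

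We answer these questions for the signal plus noise model

$$\mathcal A=\mathcal A_0+\sigma\mathcal Z,\tag{1.3}$$

where $\mathcal A_0$ is arbitrary, $\sigma>0$, and $\mathcal Z$ has independent standard normal entries. Let $\kappa$ be the largest factor by which an infinitesimal perturbation of $\mathcal A$ is amplified in the solution of (1.1). Let $K\ge\kappa$ be the corresponding factor for perturbations of any size. Our main result is that if

$$d\ge3\quad\text{and}\quad n_i\ge r_i+2,\qquad i=1,\dots,d,\tag{1.4}$$

then, as $t\to\infty$ with all other quantities fixed,

$$\operatorname{Prob}(\kappa>t)\sim c_\kappa\,t^{-5/2},\qquad \operatorname{Prob}(K>t)\sim c_K\,t^{-1},$$

with positive constants. For matrices both probabilities are of order $t^{-2}$. Thus, to first order, severe ill-conditioning is rarer for tensors than for matrices, and $\kappa$ has finite variance only for tensors. For finite perturbations the comparison is reversed, and only a fraction of order $t^{-3/2}$ of the tensors with $K>t$ also have $\kappa>t$. Under (1.4) we further prove that the generic singularity is a cusp, and that a large $\kappa$ is typically not accompanied by a small gap in any mode.

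The additional half power comes from a block of the tensor which, as observed in [13], enters neither the gradient nor the Hessian. At a *global* minimum with a small Hessian eigenvalue $\epsilon$, this block is confined to a slab of width proportional to $\sqrt\epsilon$. The main technical problem is to show that the constant of proportionality is integrable.

The condition number of a nearest point problem was expressed in terms of the Weingarten map by Breiding and Vannieuwenhoven [5]; see also [1], and [18] for this map in the case of multilinear rank. The probabilistic analysis of condition numbers in [7, 11] gives tail bounds that depend on the degree of a variety of ill-posed inputs. For the canonical polyadic decomposition the mean condition number is known to be infinite in many cases [3], and the accuracy of Tucker approximations in the model (1.3) is studied in [22]. We know of no earlier determination of the tails of $\kappa$ or $K$ for (1.1) with $d\ge3$.

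The closest precedent comes from fluid mechanics. Cusps are the simplest degenerate minima in generic families of functions [6], and their normal form has been used to derive a probability density with exponent $-7/2$, i.e., a tail with exponent $-5/2$, in Burgers turbulence [12, 16]. The local mechanism here is the same. However, (1.1) is one fixed and highly structured family, with curves of minimizers and unbounded curvature, so general position cannot be assumed. For $d=2$ the generic prediction is in fact false.

In section 2 we introduce notation, and in section 3 we describe the Hessian. Global and third order optimality conditions are derived in section 4. The main theorems are stated and proved in section 5, and conclusions are given in section 6. Two longer proofs are placed in the appendices.

**2. Concepts and notation.** As in [13], tensors are denoted by calligraphic letters and linear operators by bold letters. We put $M=n_1\cdots n_d$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the dimensions and the ranks. They may change from line to line.

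**2.1. Multiplication and blocks.** The mode-$i$ matricization of $\mathcal F$ is denoted $F^{(i)}$, and the multilinear rank is the tuple of the ranks of these matrices. We write $D_i\mathcal F$ for the mode-$i$ product of $\mathcal F$ by a matrix $D_i$. For a set $S$ of modes, $D_S\mathcal F$ is obtained by multiplying by $D_i$ in each mode $i\in S$.

An $n_1\times\dots\times n_d$ tensor $\mathcal N$ is partitioned into $2^d$ blocks. The block $\mathcal N_S$ consists of the entries whose $i$th index exceeds $r_i$ precisely for $i\in S$. We write $\mathcal N_i$ and $\mathcal N_{ij}$ when $S=\{i\}$ and $S=\{i,j\}$.

**2.2. Two condition numbers.** Let $P(\mathcal A)$ be the set of solutions of (1.1). If $P(\mathcal A)=\{\mathcal B\}$, we define

$$\kappa(\mathcal A)=\limsup_{\mathcal E\to0}\ \max_{\tilde{\mathcal B}\in P(\mathcal A+\mathcal E)}\frac{\|\tilde{\mathcal B}-\mathcal B\|}{\|\mathcal E\|},\qquad K(\mathcal A)=\sup_{\mathcal E\ne0}\ \max_{\tilde{\mathcal B}\in P(\mathcal A+\mathcal E)}\frac{\|\tilde{\mathcal B}-\mathcal B\|}{\|\mathcal E\|}.$$

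Otherwise both are infinite. They are invariant under scaling of $\mathcal A$. By the Tarski–Seidenberg theorem, the conditions $\kappa(\mathcal A)>t$ and $K(\mathcal A)>t$ are semialgebraic in $(\mathcal A,t)$.

**2.3. Volumes of semialgebraic sets.** We use the standard facts on dimension, selection, and generic smoothness in semialgebraic geometry [4], together with the following two results.

(V1) In a semialgebraic family of subsets of a fixed ball, the members of dimension at most $e$ have uniformly bounded $e$-dimensional volume [23, Chapter 5].

(V2) The volume of the members of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameter and their logarithms [8]. By Puiseux expansion, for a scalar parameter $\epsilon\to0^+$ the volume is therefore either eventually zero or asymptotic to a multiple of $\epsilon^a|\log\epsilon|^b$ for some $a$ and $b$.

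**3. Best approximation on the manifold of fixed multilinear rank.** The tensors of rank exactly $(r_1,\dots,r_d)$ form a smooth manifold $\mathbb M$, which is open in $\mathbb V$. Its dimension is denoted $m$.

**3.1. The Hessian in local coordinates.** Let $\mathcal B\in\mathbb M$. After an orthogonal change of basis in each mode, the only nonzero block of $\mathcal B$ is the core $\mathcal B_\emptyset=\mathcal F$. We denote the singular values of $F^{(i)}$ by $\lambda^i_1\ge\dots\ge\lambda^i_{r_i}$ and put

$$\lambda=\min_i\lambda^i_{r_i}>0.$$

Local coordinates on $\mathbb M$ are given by

$$v=(\mathcal G,D_1,\dots,D_d)\mapsto\mathcal B(v),\qquad \mathcal B(v)_S=D_S(\mathcal F+\mathcal G),$$

where $D_i\in\mathbb R^{(n_i-r_i)\times r_i}$. We identify $v$ with the tangent tensor that has the blocks $\mathcal G$ and $D_i\mathcal F$. Then

$$\|v\|^2=\|\mathcal G\|^2+\sum_i\|D_i\mathcal F\|^2,\qquad \|D_i\|\le\|D_i\mathcal F\|/\lambda.\tag{3.1}$$

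All gradients and eigenvalues on the tangent space refer to this norm. We have

$$\mathcal B(tv)=\mathcal B+tv+\sum_{k=2}^{d+1}t^k\mathcal B_k(v),\tag{3.2}$$

where the nonzero blocks of $\mathcal B_k(v)$ are $D_S\mathcal G$ for $|S|=k-1$ and $D_S\mathcal F$ for $|S|=k$.

A tensor $\mathcal N$ is normal to $\mathbb M$ at $\mathcal B$ if and only if

$$\mathcal N_\emptyset=0,\qquad N_i^{(i)}(F^{(i)})^{\mathsf T}=0,\quad i=1,\dots,d.\tag{3.3}$$

In that case $\mathcal B$ is a stationary point for $\mathcal A=\mathcal B+\mathcal N$, and $\|\mathcal A\|^2=\|\mathcal B\|^2+\|\mathcal N\|^2$. By (3.2) the Hessian of $\frac12\|\mathcal A-\cdot\,\|^2$ at $\mathcal B$ is $\mathbf I-\mathbf W_{\mathcal N}$, where the *Weingarten map* is given by

$$\langle\mathbf W_{\mathcal N}v,v\rangle=2\langle\mathcal N,\mathcal B_2(v)\rangle=2\sum_i\langle\mathcal N_i,D_i\mathcal G\rangle+2\sum_{i<j}\langle\mathcal N_{ij},D_iD_j\mathcal F\rangle.\tag{3.4}$$

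The eigenvalues of the Hessian are denoted $h_1\le\dots\le h_m$.

We split $\mathcal N=\mathcal N'+\mathcal N''$ into the *visible part* $\mathcal N'$, consisting of the blocks with $|S|\le2$, and the *hidden part* $\mathcal N''$. The Hessian depends only on $\mathcal N'$. The diagonal blocks of (3.4) vanish, so $\operatorname{tr}\mathbf W_{\mathcal N}=0$; this is the minimality of $\mathbb M$ proved in [17].

**3.2. Interpretation in terms of gaps.** Let $\lambda^i_{r_i+1}\ge\dots\ge\lambda^i_{n_i}$ be the singular values of $N_i^{(i)}$, completed by zeros. Minimizing over the core eliminates $\mathcal G$, and so the Grassmann Hessian $\widehat{\mathbf H}$ of [13] satisfies

$$-\langle\bar D,\widehat{\mathbf H}\bar D\rangle=\min_{\mathcal G}\,\langle(\mathbf I-\mathbf W_{\mathcal N})v,v\rangle,\qquad\bar D=(D_1,\dots,D_d).\tag{3.5}$$

Let $\mathbf L$ be the operator that, in bases of left singular vectors, multiplies entry $(a,b)$ of $D_i$ by $\lambda^i_{r_i+a}+\lambda^i_b$. The two gaps of [13, section 5.3] are

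$$g=\min_i\,(\lambda^i_{r_i}-\lambda^i_{r_i+1}),\qquad\gamma=\lambda_{\min}(-\mathbf L^{-1/2}\widehat{\mathbf H}\mathbf L^{-1/2}).$$

LEMMA 3.1. *Assume that $h_1\ge0$, and let $v$ be a unit eigenvector for $h_1$.*

(a) *$\|\mathbf W_{\mathcal N}\|_2\le m$ and $\det(\mathbf I-\mathbf W_{\mathcal N})\le Ch_1h_2$.*

(b) *If $h_1\le1/2$, then $\sum_i\|D_i\mathcal F\|^2\ge c$.*

(c) *We have $g\ge0$, and there is a unit tangent $v_0$, with only one nonzero matrix component, such that $\langle(\mathbf I-\mathbf W_{\mathcal N})v_0,v_0\rangle\le g/\lambda$.*

(d) *$\gamma\ge\lambda h_1/2$. If $h_1\le1/2$, then $\gamma\le C\|\mathcal B\|h_1$.*

*Proof.* The eigenvalues of $\mathbf W_{\mathcal N}$ are at most one and sum to zero, which gives (a).

For (b), write $v=v_G+v_D$ with $v_G=(\mathcal G,0,\dots,0)$. The form (3.4) vanishes on $v_G$, so $1/2\le\langle\mathbf W_{\mathcal N}v_D,v_D+2v_G\rangle\le3m\|v_D\|$.

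For (c), let mode $i$ attain $g$. Let $a$ be a left singular vector of $F^{(i)}$ for $\lambda^i_{r_i}$, and let $u,z$ be dominant left and right singular vectors of $N_i^{(i)}$. Take $D_i=ua^{\mathsf T}/(\sqrt2\lambda^i_{r_i})$ and $G^{(i)}=az^{\mathsf T}/\sqrt2$. On this unit tangent the Hessian form has the value $g/\lambda^i_{r_i}$.

Finally, $g\ge0$ implies that for every $\bar D$,

$$\tfrac{\lambda}2\langle\bar D,\mathbf L\bar D\rangle\le\sum_i\|D_i\mathcal F\|^2\le\|\mathcal B\|\,\langle\bar D,\mathbf L\bar D\rangle .$$

Together with (3.5) and (b) this gives (d). $\square$

**3.3. The volume of the manifold.** Parameterize $\mathbb M$ by the mode subspaces $X_i$ and the core. By (3.1) the volume element is

$$d\mathcal B=\prod_i(\lambda^i_1\cdots\lambda^i_{r_i})^{n_i-r_i}\,d\mathcal F\,dX_1\cdots dX_d,$$

where $dX_i$ is the volume element of the Grassmann manifold. If $\lambda\le s$, then some row of some $F^{(i)}$ is within distance $Cs$ of the span of the other rows. By (1.2) this span is a proper subspace, so such cores occupy a volume at most $Cs$ in the unit ball. It follows that

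$$\int_{\mathcal B\in\mathbb M,\ \|\mathcal B\|\le1}\lambda^{-a}\,d\mathcal B<\infty\qquad\text{if}\quad a<1+\min_i(n_i-r_i).\tag{3.6}$$

**4. Optimality conditions.** We now study the restrictions that global optimality puts on the residual $\mathcal N$.

**4.1. Global conditions.** The *Voronoi cell* of $\mathcal B\in\mathbb V$ is the closed convex set

$$\operatorname{Vor}(\mathcal B)=\{\mathcal N\mid\mathcal B\in P(\mathcal B+\mathcal N)\}=\{\mathcal N\mid2\langle\mathcal N,\tilde{\mathcal B}-\mathcal B\rangle\le\|\tilde{\mathcal B}-\mathcal B\|^2\ \text{ for all }\tilde{\mathcal B}\in\mathbb V\}.$$

For $\mathcal B\in\mathbb M$ the cell lies in the normal space, and $h_1\ge0$ on it. It contains a neighborhood of zero in that space, since $\mathbb V$ is smooth at $\mathcal B$. Comparison with approximations that have a single nonzero entry shows that no entry of $\mathcal B+\mathcal N$ exceeds $\|\mathcal B\|$ in modulus. Hence

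$$\|\mathcal N\|\le\sqrt M\,\|\mathcal B\|,\qquad\mathcal N\in\operatorname{Vor}(\mathcal B).\tag{4.1}$$

The first part of the next lemma is a form of an inequality of Federer [14], and the second part is known from [1, 5].

LEMMA 4.1. *Let $\mathcal B\in\mathbb V$, $0<s\le1$, $\mathcal N\in(1-s)\operatorname{Vor}(\mathcal B)$, and $\mathcal A=\mathcal B+\mathcal N$. Then $P(\mathcal A)=\{\mathcal B\}$ and $K(\mathcal A)\le2/s$. If $\mathcal B\in\mathbb M$, then $h_1\ge s$ and $\kappa(\mathcal A)=1/h_1$.*

*Proof.* For $\tilde{\mathcal B}\in P(\mathcal A+\mathcal E)$ we have

$$\|\tilde{\mathcal B}-\mathcal B\|^2\le2\langle\mathcal N+\mathcal E,\tilde{\mathcal B}-\mathcal B\rangle\le(1-s)\|\tilde{\mathcal B}-\mathcal B\|^2+2\|\mathcal E\|\,\|\tilde{\mathcal B}-\mathcal B\|,$$

which proves the first part. Since $\mathbf W_{\mathcal N}$ is linear in $\mathcal N$, we get $h_1\ge s$. By the implicit function theorem the solution is then smooth near $\mathcal A$. Its derivative is the tangential projection followed by $(\mathbf I-\mathbf W_{\mathcal N})^{-1}$. $\square$

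PROPOSITION 4.2. *Almost every tensor can be written uniquely as $\mathcal B+\mathcal N$, with $\mathcal B\in\mathbb M$ and $\mathcal N$ in the relative interior of $\operatorname{Vor}(\mathcal B)$. For measurable $f\ge0$,*

$$\int f(\mathcal A)\,d\mathcal A=\int_{\mathbb M}\int_{\operatorname{Vor}(\mathcal B)}f(\mathcal B+\mathcal N)\det(\mathbf I-\mathbf W_{\mathcal N})\,d\mathcal N\,d\mathcal B.\tag{4.2}$$

*Proof.* Suppose that $\mathcal A\ne0$ has a best approximation $\mathcal B\notin\mathbb M$, of rank $(r'_1,\dots,r'_d)$ with $r'_1<r_1$, say. Then $\mathcal B\neq0$, and $\mathcal N=\mathcal A-\mathcal B$ is normal to the manifold of tensors of that rank. Partition $\mathcal N$ according to the $r'_i$.

If $r'_j<r_j$ for some $j\ne1$, then any single entry of the block $\{1,j\}$ of $\mathcal B$ can be changed without leaving $\mathbb V$, so $\mathcal N_{1j}=0$. Otherwise the same argument gives $\mathcal N_1=0$, which is stronger than (3.3) because $r_1'<\bar r_1$. In both cases $\mathcal N$ lies in a proper subspace of the normal space, determined by $\mathcal B$. These tensors $\mathcal A$ thus form a semialgebraic set of dimension less than $M$.

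On the normal bundle of $\mathbb M$ the map $(\mathcal B,\mathcal N)\mapsto\mathcal B+\mathcal N$ has Jacobian $|\det(\mathbf I-\mathbf W_{\mathcal N})|$. The boundaries of the convex cells form a null set, and on their interiors the map is injective by Lemma 4.1. $\square$

Generic uniqueness is known from [15]. We can now regard $h_k$, $g$, and $\gamma$ as functions of $\mathcal A$, defined almost everywhere, with $\kappa=1/h_1$.

**4.2. Third order conditions.** The following result shows how the hidden part is restricted when the Hessian is almost singular.

PROPOSITION 4.3. *Let $\mathcal B\in\mathbb M$ and $\mathcal N\in\operatorname{Vor}(\mathcal B)$, with $\|\mathcal B\|,\|\mathcal N\|\le1$ and $h_1\le\epsilon\le1$. Let $v$ be a unit eigenvector for $h_1$. Then*

$$\Big|\sum_{|S|=3}\langle\mathcal N_S,D_S\mathcal F\rangle-\omega\Big|\le C\epsilon^{1/2}\lambda^{-3/2},\tag{4.3}$$

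*where $\omega=\langle v,\mathcal B_2(v)\rangle-\sum_{|S|=2}\langle\mathcal N_S,D_S\mathcal G\rangle$ does not depend on $\mathcal N''$.*

*Proof.* By (3.1), $\|\mathcal B_k(v)\|\le C\lambda^{1-k}$. Let $q$ be the expression inside the modulus in (4.3). For $|t|\le\lambda\le1$, global optimality and (3.2) give

$$0\le\|\mathcal B+\mathcal N-\mathcal B(tv)\|^2-\|\mathcal N\|^2\le\epsilon t^2-2qt^3+C\lambda^{-3}t^4.$$

Now take $t=\pm\epsilon^{1/2}\lambda^{3/2}$. $\square$

*Example* 4.4. Consider the rank-$(1,1,1)$ approximation $\mathcal B=e_1\otimes e_1\otimes e_1$ of

$$\mathcal A(:,:,1)=\begin{bmatrix}1&0\\0&a_3\end{bmatrix},\qquad\mathcal A(:,:,2)=\begin{bmatrix}0&a_1\\a_2&w\end{bmatrix}.$$

The hidden part is $w$. If $\mathcal B$ is a best approximation, then $T=\mathcal A(:,:,1)+z\mathcal A(:,:,2)$ satisfies $\|T\|_2^2\le1+z^2$ for all $z$. Since

$$\det\big((1+z^2)I-T^{\mathsf T}T\big)=z^2\big[(1+z^2)(1-a_1^2)(1-a_2^2)-(a_3+a_1a_2+wz)^2\big],$$

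it follows that

$$w^2\le1-a_1^2-a_2^2-a_3^2-2a_1a_2a_3=\det(\mathbf I-\mathbf W_{\mathcal N}).$$

A singular Hessian therefore forces the second equation $w=0$. Up to scaling, the singular example in [13, section 5.2] is $a_1=a_2=a_3=1/2$, $w=0$. On the vector $(\cos\theta,\sin\theta)$ its cubic form is $1-\frac38\theta^4+O(\theta^6)$, so three stationary points merge there.

**4.3. Singular best approximations.** If $r_i=\bar r_i$ in exactly one mode, then the rank bound in that mode follows from the others. In this case we let $\mathbb M^+$ be the set of tensors with rank $r_j$ in every mode $j\ne i$. In all other cases $\mathbb M^+=\mathbb M$. The set $\mathbb M^+$ is a manifold, open in $\mathbb V$, and the Hessian on it is again $\mathbf I-\mathbf W_{\mathcal N}$ with $\mathbf W_{\mathcal N}$ linear in $\mathcal N$.

We call $\mathcal B\in P(\mathcal A)\cap\mathbb M^+$ a *singular best approximation* if its Hessian has nullity $k\ge1$. By the splitting lemma [2] there are then local coordinates $(x,y)$, with $x\in\mathbb R^k$, in which

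$$\tfrac12\|\mathcal A-\cdot\,\|^2=\text{const}+\|y\|^2+\alpha(x).\tag{4.4}$$

Here $\alpha\ge0$ and $\alpha(x)=O(\|x\|^3)$. The order of vanishing of $\alpha$, which we call the *order* of $\mathcal B$, is therefore either infinite or an even number at least four. If $k=1$ and the order is four, then $\mathcal B$ is a *cusp*.

Let $\Sigma$ be the semialgebraic set of tensors that have a singular best approximation.

PROPOSITION 4.5. *The dimension of $\Sigma$ is at least $M-2$.*

The proof adapts an argument for the four vertex theorem and is given in Appendix A.

**5. Perturbation theory.** From now on, probabilities refer to the model (1.3). We begin with explicit bounds. Their proof is a volume comparison along normal rays, in the manner of [19].

THEOREM 5.1. *Let $d\ge2$, assume (1.2), and put $\beta=M+\|\mathcal A_0\|^2/(4\sigma^2)$. For all $t>0$,*

$$\operatorname{Prob}(\kappa>t)\le\frac{\beta^2}{2t^2},\qquad\operatorname{Prob}(K>t)\le\frac{2\beta}t.$$

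*In particular, the expected value of $\kappa$ is at most $\sqrt2\,\beta$.*

*Proof.* In (4.2) write $\mathcal N=\rho\,\mathcal U$ with $\|\mathcal U\|=1$, and condition on $\mathcal B$ and $\mathcal U$. Let the ray leave the cell at $\rho=\rho_*$, and let $w_1\ge\dots\ge w_m$ be the eigenvalues of $\mathbf W_{\mathcal U}$. On $(0,\rho_*)$ the density of $\rho$ is proportional to

$$\rho^{M-m-1}\prod_{j=1}^m(1-\rho w_j)\,\exp\Big(\frac{2\rho\langle\mathcal A_0,\mathcal U\rangle-\rho^2}{2\sigma^2}\Big).$$

Each function $(1-\rho w_j)/\rho$ is positive and decreasing. The derivative of the exponent with respect to $\log\rho$ is at most $\|\mathcal A_0\|^2/(4\sigma^2)$. Hence the density can be written both as $\rho^{\beta-1}f_1(\rho)$ and as $\rho^{\beta-2}(1-\rho w_1)f_2(\rho)$, with $f_1$ and $f_2$ nonincreasing.

Reweighting a probability distribution by a nonincreasing function cannot increase its upper tail. The first form thus shows that $\rho>(1-s)\rho_*$ has probability at most $1-(1-s)^\beta\le\beta s$. Lemma 4.1 with $s=2/t$ gives the bound for $K$, which is trivial for $t\le2$.

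If $w_1>0$, the second form shows that $\rho w_1=1-h_1$ is stochastically dominated by a variable with density $\beta(\beta-1)x^{\beta-2}(1-x)$ on $(0,1)$. So for $\epsilon<1$ the event $h_1\le\epsilon$ has probability at most $\beta^2\epsilon^2/2$. If $w_1=0$, then $h_1=1$. Integration of the tail bound gives the estimate of the mean. $\square$

The main theorem gives the exact behavior of the two tails.

THEOREM 5.2. *Let $d\ge3$, assume (1.2), and fix $\mathcal A_0$ and $\sigma>0$. Then the limit*

$$c_K=\lim_{t\to\infty}t\operatorname{Prob}(K>t)$$

*exists, and $0<c_K<\infty$. If in addition $n_i\ge r_i+2$ for all $i$, then*

$$c_\kappa=\lim_{t\to\infty}t^{5/2}\operatorname{Prob}(\kappa>t)$$

*exists, and $0<c_\kappa<\infty$. In that case the moment of $\kappa$ of order $a>0$ is finite if and only if $a<5/2$.*

The limits may depend on the dimensions, the ranks, $\mathcal A_0$, and $\sigma$. We first consider matrices for comparison, and then prove the theorem in sections 5.2 and 5.3.

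**5.1. Perturbation theory—The matrix case.** For $d=2$ and $r_1=r_2=r$ there is no hidden part. The nonzero eigenvalues of $\mathbf W_{\mathcal N}$ are the nonzero numbers among $\pm\sigma_{r+i}/\sigma_j$, $i\ge1$, $j\le r$. By the Eckart–Young theorem the Voronoi cell is exactly the set where $h_1\ge0$. Lemma 4.1 gives

$$\kappa=\frac{\sigma_r}{\sigma_r-\sigma_{r+1}},\qquad\kappa\le K\le2\kappa.$$

The joint density of the singular values vanishes to first order at a generic point of $\{\sigma_r=\sigma_{r+1}\}$. Together with Theorem 5.1, this shows that both tails are of exact order $t^{-2}$.

**5.2. Perturbation theory—The upper bound.** In this subsection we assume (1.4). Fix $\mathcal B\in\mathbb M$ with $\|\mathcal B\|\le1$, and let $0<\epsilon\le1/2$. Let $\Omega$ be the set of visible normal tensors $\mathcal N'$ with $\|\mathcal N'\|\le1$ and $0\le h_1\le\epsilon$. Since $1-h_1$ is positively homogeneous in $\mathcal N'$, each ray meets $\Omega$ in an interval of length at most $2\epsilon$. Therefore

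$$\operatorname{vol}\Omega\le C\epsilon.\tag{5.1}$$

Let $\Omega_1\subset\Omega$ be the subset where $h_1$ is simple. There the unit eigenvector $v$ is unique up to sign, and we put

$$\delta=\max_{|S|=3}\|D_S\mathcal F\|.$$

The slab (4.3) has width at most $C\epsilon^{1/2}\lambda^{-3/2}/\delta$, so we need to know that $\delta$ is rarely small.

LEMMA 5.3. *Assume (1.4). For $0<u\le\lambda$,*

$$\operatorname{vol}\{\mathcal N'\in\Omega_1\mid\delta\le u\}\le C\epsilon\,(u/\lambda)^{4/3}.$$

The proof is given in Appendix B. Since the exponent is larger than one, summation over dyadic values of $\delta$, together with (5.1), gives

$$\int_{\Omega_1\cap\{\delta\le u\}}\frac{d\mathcal N'}\delta\le C\,\frac\epsilon\lambda\Big(\frac u\lambda\Big)^{1/3}\quad(u\le\lambda),\qquad\int_{\Omega_1}\frac{d\mathcal N'}\delta\le C\,\frac\epsilon\lambda.\tag{5.2}$$

PROPOSITION 5.4. *Assume (1.4). For $\mathcal B\in\mathbb M$ with $\|\mathcal B\|\le1$ and all $\epsilon>0$,*

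$$\int_{\mathcal N\in\operatorname{Vor}(\mathcal B),\ \|\mathcal N\|\le1,\ h_1\le\epsilon}\det(\mathbf I-\mathbf W_{\mathcal N})\,d\mathcal N\le C\,(\epsilon/\lambda)^{5/2}.\tag{5.3}$$

*Consequently*

$$\operatorname{vol}\{\|\mathcal A\|\le1,\ h_1\le\epsilon\}\le C\epsilon^{5/2}.\tag{5.4}$$

*Proof.* The integral is bounded by $C$, so we may assume that $\epsilon\le1/2$. We integrate over $\mathcal N''$ first. For $\mathcal N'\in\Omega\setminus\Omega_1$ the determinant is at most $C\epsilon^2$, by Lemma 3.1(a). For $\mathcal N'\in\Omega_1$ it is at most $C\epsilon h_2$, and $\mathcal N''$ lies in the slab (4.3). Thus any measurable set $\Omega'\subset\Omega$ contributes at most

$$C\epsilon^3+C\epsilon^{3/2}\lambda^{-3/2}\int_{\Omega'\cap\Omega_1}\frac{h_2}\delta\,d\mathcal N'.\tag{5.5}$$

With $\Omega'=\Omega$ and $h_2\le C$, the bound (5.3) follows from (5.2). Then (5.4) follows from (4.2) and (3.6), since $5/2<3$. $\square$

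From Lemma 3.1(a), (5.1), and (3.6) we also get

$$\operatorname{vol}\{\|\mathcal A\|\le1,\ h_2\le\epsilon\}\le C\epsilon^3.\tag{5.6}$$

**5.3. Perturbation theory—The lower bounds and the limits.** A family of singular problems produces a set of ill-conditioned problems, whose volume we now estimate.

LEMMA 5.5. *Let $\Sigma_0\subset\Sigma$ be a smooth manifold of dimension $e$, on which a singular best approximation $\mathcal B(\mathcal A)$ is chosen smoothly. Assume that it has constant nullity $k$ and order at least $2j$, where $j\ge2$. Then $e<M$, and for small $\epsilon$,*

$$\operatorname{vol}\{\|\mathcal A\|\le1,\ h_k\le\epsilon\}\ge c\,\epsilon\,\eta^{M-e-1},\qquad\eta=\epsilon^{1+1/(2j-2)}.$$

*Here and in the proof the constants may depend on $\Sigma_0$ and $j$.*

*Proof.* Put $\mathcal N(\mathcal A)=\mathcal A-\mathcal B(\mathcal A)$, which is nonzero. We first show that $\mathcal N$ is not everywhere tangent to $\Sigma_0$. If it were, there would be a curve $\mathcal A_\tau$, $\tau\ge0$, in $\Sigma_0$ with velocity $-\mathcal N/\|\mathcal N\|$, starting at some $\mathcal A$. Let $\mathcal B_\tau=\mathcal B(\mathcal A_\tau)$. The velocity of $\mathcal B_\tau$ is orthogonal to $\mathcal N$, so $\|\mathcal N\|$ decreases with unit speed. Hence, for small $\tau>0$,

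$$\operatorname{dist}(\mathcal A,\mathbb V)=\tau+\|\mathcal A_\tau-\mathcal B_\tau\|\ge\|\mathcal A-\mathcal A_\tau\|+\|\mathcal A_\tau-\mathcal B_\tau\|\ge\|\mathcal A-\mathcal B_\tau\|.$$

Equality must hold throughout. So $\mathcal B_\tau\in P(\mathcal A)$, and $\mathcal A_\tau$ is an interior point of the segment from $\mathcal A$ to $\mathcal B_\tau$. By linearity of the Weingarten map the Hessian for $\mathcal A_\tau$ is positive definite, a contradiction.

We can therefore shrink $\Sigma_0$ to a small relatively compact piece on which $(\mathcal A,s)\mapsto\mathcal A-s\mathcal N(\mathcal A)$ is an embedding for $s$ near zero. The tensors

$$\tilde{\mathcal A}=\mathcal A-s\mathcal N(\mathcal A)+\mathcal E,\qquad\mathcal A\in\Sigma_0,\quad\epsilon\le s\le2\epsilon,\quad\|\mathcal E\|\le\eta,$$

then fill a bounded set of volume at least $c\epsilon\eta^{M-e-1}$. By Lemma 4.1 every $\tilde{\mathcal B}\in P(\tilde{\mathcal A})$ satisfies $\|\tilde{\mathcal B}-\mathcal B(\mathcal A)\|\le2\eta/\epsilon$.

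Choose the coordinates (4.4) to depend smoothly on $\mathcal A$. At $\tilde{\mathcal B}$ the second derivatives of $\alpha$ are $O((\eta/\epsilon)^{2j-2})=O(\epsilon)$. Replacing $\mathcal A$ by $\tilde{\mathcal A}$ changes the objective function by $O(\epsilon)$ in the $C^2$ norm. Since $\tilde{\mathcal B}$ is stationary for $\tilde{\mathcal A}$, its Hessian can be computed in any coordinates, and so it is $O(\epsilon)$ on a $k$-dimensional subspace. Thus $h_k(\tilde{\mathcal A})\le C\epsilon$. The result follows on replacing $\epsilon$ by $\epsilon/C$ and using the scale invariance of $h_k$. $\square$

*Proof of Theorem 5.2.* By Proposition 4.5, semialgebraic selection, and generic smoothness, Lemma 5.5 applies with $e=M-2$ and $j=2$. Hence for large $t$,

$$\operatorname{vol}\{\|\mathcal A\|\le1,\ \kappa>t\}\ge c\,t^{-5/2}.\tag{5.7}$$

Under (1.4), the matching upper bound is (5.4).

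For $K$, Theorem 5.1 with $\mathcal A_0=0$ and $\sigma=1$ gives the upper bound $C/t$ for the corresponding volume. For the lower bound, consider pairs of $\mathcal B\in\mathbb M$ and a unit normal $\mathcal U$ such that

$$\|\mathbf W_{\mathcal U}\|_2<\frac1{2\sqrt M\|\mathcal B\|}.$$

They form an open set, which is nonempty because for $d\ge3$ we can take $\mathcal U$ in the hidden part. By (4.1), $h_1\ge1/2$ along the ray $\rho\,\mathcal U$ up to the point $\rho_*$ where it leaves the cell.

The tensor $\mathcal B+\rho_*\mathcal U$ has a best approximation $\tilde{\mathcal B}\ne\mathcal B$. Otherwise, for $\rho$ slightly larger than $\rho_*$, all best approximations would lie in a neighborhood in which $\mathcal B$ is the only stationary point, contrary to the definition of $\rho_*$. Therefore

$$K(\mathcal B+\rho\,\mathcal U)\ge\frac{\|\tilde{\mathcal B}-\mathcal B\|}{\rho_*-\rho},\qquad 0<\rho<\rho_*.$$

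On a set of pairs of positive measure, the quantities $\|\mathcal B\|$, $\rho_*$, and $\|\tilde{\mathcal B}-\mathcal B\|$ lie between positive constants. The determinant in (4.2) is at least $2^{-m}$ on these rays. By (4.2) and scale invariance, $\operatorname{vol}\{\|\mathcal A\|\le1,\ K>t\}\ge c/t$ for large $t$.

It remains to prove that the limits exist. Let $\nu_t$ be $t^{5/2}$ times Lebesgue measure restricted to $\{\kappa>t\}$. By scale invariance, a ball of radius $R$ about the origin has $\nu_t$-measure at most $CR^M$. For every box $Q$ the function $\nu_t(Q)$ is thus bounded, and by (V2) it converges as $t\to\infty$.

Let $p$ be the density of (1.3). Summing over dyadic shells, we find

$$\lim_{R\to\infty}\ \sup_t\int_{\|\mathcal A\|>R}p\,d\nu_t=0.\tag{5.8}$$

On a bounded box, $p$ is a uniform limit of step functions on boxes. Hence $\int p\,d\nu_t$ has a finite limit, and by (5.7) the limit is positive. The same argument applies to $K$. $\square$

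**5.4. Perturbation theory—The typical ill-conditioned problem.** Comparing the upper and lower volume estimates also determines the generic singularity.

THEOREM 5.6. *Assume (1.2) and (1.4). Then $\Sigma$ has codimension exactly two. Outside a semialgebraic set of tensors of codimension at least three, every singular best approximation is a cusp.*

*Proof.* Lemma 5.5 excludes $\dim\Sigma=M$. For $e=M-1$ it gives the lower bound $c\epsilon$, which contradicts (5.4). With Proposition 4.5 we get $\dim\Sigma=M-2$.

The tensors that have a singular best approximation other than a cusp form a semialgebraic set, since the condition involves only derivatives of order at most four. Suppose that this set has dimension $M-2$. Then Lemma 5.5 applies with $e=M-2$ and either $k\ge2$, $j=2$, or $k=1$, $j=3$. In the first case the lower bound $c\epsilon^{5/2}$ contradicts (5.6). In the second case the lower bound $c\epsilon^{9/4}$ contradicts (5.4). $\square$

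Let $\mathcal B$ be a cusp, and let $\tilde{\mathcal B}\in P(\mathcal A+\mathcal E)$ be close to $\mathcal B$. By (4.4), a positive multiple of $\|\tilde{\mathcal B}-\mathcal B\|^4$ is bounded by $\langle\mathcal E,\tilde{\mathcal B}-\mathcal B\rangle$, and so

$$\|\tilde{\mathcal B}-\mathcal B\|=O(\|\mathcal E\|^{1/3}).$$

If $\mathcal B$ is the unique best approximation, then the stationarity equation in $x$ shows that this order is attained when $\mathcal E$ is a null vector of the Hessian. Thus a cube root replaces the square root that is familiar from a Jordan block of size two.

Finally we return to the two gaps of [13].

THEOREM 5.7. *Assume (1.2) and (1.4), and fix $\mathcal A_0$ and $\sigma>0$. Then*

$$\lim_{\eta\to0^+}\ \limsup_{t\to\infty}\ \operatorname{Prob}(g\le\eta\mid\kappa>t)=0.\tag{5.9}$$

*If $n_i\ge r_i+5$ for all $i$, then $\epsilon^{-5/2}\operatorname{Prob}(\gamma\le\epsilon)$ lies between two positive constants for all small $\epsilon>0$.*

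*Proof.* Fix $\mathcal B$ with $\|\mathcal B\|\le1$, and apply (5.5) to the set $\Omega'$ where $g\le\eta$. By (5.2), the part where $h_2\le\eta^{1/2}$ contributes at most $C\epsilon^3+C\eta^{1/2}(\epsilon/\lambda)^{5/2}$.

On the rest of $\Omega'\cap\Omega_1$, Lemma 3.1(c) shows that the sine of the angle between $v$ and $v_0$ is at most $\eta^{1/4}\lambda^{-1/2}$. The same bound then holds for $\|D_j\mathcal F\|$ in all modes but one, and so $\delta\le\eta^{1/4}\lambda^{-5/2}$. By the first estimate in (5.2), for small $\eta$ this part contributes $O(\eta^{1/12}\epsilon^{5/2})$, with a constant that depends on $\lambda$.

By (5.3) and (3.6) we may use dominated convergence in $\mathcal B$, and we obtain

$$\lim_{\eta\to0^+}\ \limsup_{\epsilon\to0^+}\ \epsilon^{-5/2}\operatorname{vol}\{\|\mathcal A\|\le1,\ h_1\le\epsilon,\ g\le\eta\}=0.$$

By scaling, the same holds on every ball. Now (5.9) follows from (5.8) and Theorem 5.2.

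By Lemma 3.1(d), $\gamma\le\epsilon$ implies $h_1\le2\epsilon/\lambda$. Hence (5.3) gives

$$\operatorname{vol}\{\|\mathcal A\|\le1,\ \gamma\le\epsilon\}\le C\epsilon^{5/2}\int_{\|\mathcal B\|\le1}\lambda^{-5}\,d\mathcal B .$$

The integral is finite by (3.6) if $n_i\ge r_i+5$. Since $\gamma$ is homogeneous of degree one, summation over dyadic shells gives the upper bound for the probability. The lower bound follows from (5.7) and the second inequality in Lemma 3.1(d). $\square$

As $g\le\lambda$, a typical ill-conditioned tensor has neither a small mode gap nor an almost rank deficient core. In the estimate (5.17) of [13], it is therefore the factor that measures the coupling between the modes that becomes large.

**6. Conclusion and future work.** We have determined the tails of two condition numbers for the best multilinear rank approximation, for tensors of order at least three whose dimensions exceed the ranks by at least two. The single matrix exponent $2$ splits into $5/2$ for infinitesimal perturbations and $1$ for finite ones. The generic singularity of the Hessian is a cusp, and typical first order ill-conditioning is not revealed by the mode gaps. For software, this means that a condition estimate based on the Hessian misses most of the severely unstable instances.

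Two questions remain open. If $n_i=r_i+1$ in some mode, then Theorem 5.1 and (5.7) only place the tail of $\kappa$ between the orders $t^{-5/2}$ and $t^{-2}$. Also, we have not estimated $c_\kappa$ as a function of the dimensions, nor the value of $t$ at which the asymptotic law sets in.

**Appendix A. Proof of Proposition 4.5.**

*Proof.* We first construct a tensor with a circle of best approximations. Then we show that every nearby plane of tensors parallel to this circle meets $\Sigma$.

*The circle.* We need a tensor $\mathcal A_*$ with two properties. The nonzero singular values of $A_*^{(1)}$ are $2,\dots,2,1,1$, with $r_1-1$ twos, and all truncated SVDs of $A_*^{(1)}$ of rank $r_1$ correspond to tensors in $\mathbb M^+$. The tensors below are padded with zeros to the full dimensions.

If at most two ranks exceed one, then by (1.2) we may assume that $r_1=r_2$ and that the other ranks equal one. We take $\mathcal A_*=\operatorname{diag}(2,\dots,2,1,1)\otimes e_1\otimes\dots\otimes e_1$.

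Otherwise let $r_1$ be the smallest rank that exceeds one. Then $r_1<\bar r_1$, and $r_i=\bar r_i$ holds in at most one mode. Choose generic $r_2\times\dots\times r_d$ tensors $\mathcal S_1,\dots,\mathcal S_{r_1+1}$; they are linearly independent. Consider the tensors with the mode-1 slices

$$\mathcal S_1,\dots,\mathcal S_{r_1-1},\ \cos\vartheta\,\mathcal S_{r_1}+\sin\vartheta\,\mathcal S_{r_1+1}.$$

In a mode with $r_i<\bar r_i$, rank deficiency is a condition of codimension at least two. A generic one-parameter family of this form therefore avoids it for all $\vartheta$. The property depends only on the spans of the slices, so it survives Gram–Schmidt orthogonalization of the $\mathcal S_j$. We orthogonalize them, scale them to the norms $2,\dots,2,1,1$, and take them as the slices of $\mathcal A_*$.

Every tensor in $\mathbb V$ has mode-1 rank at most $r_1$. So in both cases $P(\mathcal A_*)$ is the set of truncated SVDs, which is a circle

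$$\mathcal B(\theta)=\bar{\mathcal B}+2^{-1/2}(\cos\theta\,\mathcal E_1+\sin\theta\,\mathcal E_2)$$

with $\mathcal E_1,\mathcal E_2$ orthonormal. By section 5.1 the Hessian of the matrix problem has nullity one on this circle. The same holds for its restriction to $\mathbb M^+$, and the null space is the tangent of the circle.

*Reduction to one variable.* Consider

$$\mathcal A=\mathcal A_*+\mathcal E+a_1\mathcal E_1+a_2\mathcal E_2,\qquad\mathcal E\perp\mathcal E_1,\mathcal E_2,$$

with $a=(a_1,a_2)$ and $\mathcal E$ small. All best approximations lie in a thin tubular neighborhood of the circle in $\mathbb M^+$. Minimize $\sqrt2\,(\frac12\|\mathcal B\|^2-\langle\mathcal A,\mathcal B-\bar{\mathcal B}\rangle)$ over the normal disc at $\mathcal B(\theta)$, and call the minimum $f(\theta,a,\mathcal E)$.

By the implicit function theorem $f$ is smooth. Its global minimizers in $\theta$ correspond to the best approximations, and those with $f_{\theta\theta}=0$ correspond to the singular ones. Moreover, $f(\cdot,0,0)$ is constant, and

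$$\nabla_af(\theta,0,0)=-e(\theta),\qquad e(\theta)=(\cos\theta,\sin\theta).$$

Fix $\rho>0$ so small that $\nabla_af(\cdot,a,\mathcal E)$ is within $1/10$ of $-e$ in the $C^2$ norm for $\|a\|,\|\mathcal E\|\le\rho$. Then take any $\mathcal E$ so small that $f(\cdot,0,\mathcal E)$ is within $\rho/100$ of a constant in the same norm. We write $f_a=f(\cdot,a,\mathcal E)$ and consider only $\|a\|\le\rho$. These functions have the following two properties.

(i) *If $a\ne a'$, then $f_a-f_{a'}$ has exactly two stationary points.* Indeed, $(f_a-f_{a'})/\|a-a'\|$ is within $1/10$ of a sinusoid of amplitude one in the $C^2$ norm.

(ii) *Each $\theta$ is, for some $a$, a global minimizer of $f_a$ that is singular or not unique.* To see this, write $a=u\,e(\theta)+w\,e'(\theta)$. The derivatives of $f_a'(\theta)$ with respect to $u$ and $w$ are within $1/10$ of $0$ and $-1$, respectively. So the equation $f_a'(\theta)=0$ defines a continuous curve $w(u)$ for $|u|\le\rho/2$, with $|w|\le\rho/15$. At the ends of the curve, $f_a$ differs from $-\langle a,e\rangle$ by a constant and an error of $C^2$ norm at most $0.12\|a\|$. Hence $f_a$ has exactly two stationary points there, and $\theta$ is the minimizer for $u=\rho/2$ and the maximizer for $u=-\rho/2$. Take the smallest $u$ for which $\theta$ is a global minimizer. If it were unique and nonsingular, it would remain the global minimizer for slightly smaller $u$. This proves (ii).

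*The shortest arc.* The last step is modeled on Kneser's proof of the four vertex theorem [20]. Suppose that no $f_a$ has a singular global minimizer. Consider the triples $(a,\theta_1,\theta_2)$ in which $\theta_1\ne\theta_2$ are global minimizers of $f_a$. This set is nonempty by (ii). It is compact, since a limit with $\theta_1=\theta_2$ would be a singular minimizer.

Choose a triple for which the arc between $\theta_1$ and $\theta_2$ is shortest, and let $\theta$ be the midpoint of that arc. By (ii) there are $a'$ and $\theta'\ne\theta$ such that $\theta$ and $\theta'$ both minimize $f_{a'}$. By minimality of the arc, $a'\ne a$, and $\theta'$ lies outside the closed arc.

The function $(f_a-\min f_a)-(f_{a'}-\min f_{a'})$ is nonpositive at $\theta_1$ and $\theta_2$, and nonnegative at $\theta$ and $\theta'$. It thus has a local maximum in each of the two open arcs between $\theta_1$ and $\theta_2$. This contradicts (i).

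We have shown that for every sufficiently small $\mathcal E$ some $a$ gives $\mathcal A\in\Sigma$. So a linear projection of $\Sigma$ contains an open set of dimension $M-2$. $\square$

**Appendix B. Proof of Lemma 5.3.**

An entry of $D_S\mathcal F$ is a homogeneous polynomial of degree $|S|$ in $v$, which we call an *entry form*. The main observation is that the gradient of an entry form of degree two or three can be produced by a change in the visible part of the residual. More precisely, for such a form $\phi$ and a unit tangent $v$, there is a visible normal tensor $\mathcal U$ with

$$\mathbf W_{\mathcal U}v=\nabla\phi(v),\qquad\|\mathcal U\|\le\lambda^{2-\deg\phi}.\tag{B.1}$$

To verify this, write $\phi(v)=\langle\mathcal T,D_S\mathcal F\rangle$, where $\mathcal T$ is a coordinate tensor. If $S=\{i,j\}$, take $\mathcal U_{ij}=\mathcal T$. If $S=\{i,j,k\}$, take

$$\mathcal U_{ij}=\tfrac12D_k^{\mathsf T}\mathcal T,\qquad\mathcal U_{ik}=\tfrac12D_j^{\mathsf T}\mathcal T,\qquad\mathcal U_{jk}=\tfrac12D_i^{\mathsf T}\mathcal T.$$

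All other blocks are zero. Then (B.1) follows by differentiating (3.4) and using (3.1).

LEMMA B.1. *Let $\phi_1,\dots,\phi_q$, $q\le4$, be entry forms of degree two or three, of which $b$ have degree three. Let $J$ be their Jacobian determinant with respect to some $q$ entries of $D_1,\dots,D_d$. For $0<s_a\le1$ and $\theta>0$,*

$$\operatorname{vol}\{\mathcal N'\in\Omega_1\mid|J(v)|\ge\theta,\ |\phi_a(v)|\le s_a\text{ for all }a\}\le C\epsilon\,\theta^{-2}\lambda^{-b}s_1\cdots s_q.$$

*Proof.* Let $\Omega'$ be the set in question, and let $\mu=1-h_1$ be the largest eigenvalue of $\mathbf W=\mathbf W_{\mathcal N'}$. Cover the set where $\mu$ is simple and $\|\mathcal N'\|<2$ by the finitely many open sets on which a given coordinate of $v$ is nonzero. On each of them choose that coordinate positive. Then

$$\Psi(\mathcal N',\rho)=\big(\mu,\phi_1(\rho v),\dots,\phi_q(\rho v)\big),\qquad1<\rho<2,$$

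is smooth, and it is semialgebraic jointly with the parameter $\mathcal F$.

We estimate the normal Jacobian of $\Psi$ at a point of $\Omega'\times(1,2)$. Let $\mathcal U_a$ be given by (B.1) for $\phi_a$, and use the directions

$$\xi_0=(\mathcal N',0),\qquad\xi_a=\big(\mathcal U_a,\ \rho\langle v,\nabla\phi_a(v)\rangle\big),\quad a=1,\dots,q.$$

By Euler's identity, $|\langle v,\nabla\phi_a\rangle|\le3$. So the product of the lengths of these directions is at most $C\lambda^{-b}$.

Scaling $\mathcal N'$ does not change $v$, and hence the derivative of $\Psi$ along $\xi_0$ is $(\mu,0,\dots,0)$. By the formula for the derivative of a simple eigenvector, the derivative of $\rho v$ along $\xi_a$ is

$$\rho\,\mathbf R\nabla\phi_a(v),\qquad\mathbf R=(\mu\mathbf I-\mathbf W)^\dagger+vv^{\mathsf T}.$$

Since $\mu$ is the largest eigenvalue, Lemma 3.1(a) gives $\mathbf R\succeq(m+1)^{-1}\mathbf I$. The determinant of the derivatives of $\Psi$ along $\xi_0,\dots,\xi_q$ is therefore at least

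$$\mu\det\big(\langle\nabla\phi_a,\mathbf R\nabla\phi_{a'}\rangle\big)\ge c\det\big(\langle\nabla\phi_a,\nabla\phi_{a'}\rangle\big)\ge cJ^2.$$

The last step uses the Cauchy–Binet and Hadamard inequalities, and the fact that each coordinate direction in $D_i$ has length at most $\|\mathcal F\|\le1$. So the normal Jacobian is at least $c\theta^2\lambda^b$.

The image of $\Omega'\times(1,2)$ lies in a box of volume $C\epsilon s_1\cdots s_q$. By (V1), the regular part of each fiber of $\Psi$ has volume at most $C$, uniformly in $\mathcal F$. The coarea formula now gives the result. $\square$

*Proof of Lemma 5.3.* Let $\phi$ be an entry of $D_S\mathcal F$, let $i\notin S$, and let $p$ be the mode-$i$ index of this entry. By (1.4), $D_i$ has at least two rows. For $a=1,2$, let $\phi^{i,a}$ be the entry of $D_iD_S\mathcal F$ whose mode-$i$ index is $a$ and whose other indices are those of $\phi$. Then

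$$\frac{\partial(\phi^{i,1},\phi^{i,2})}{\partial((D_i)_{1p},(D_i)_{2p})}=\phi\,I_2.\tag{B.2}$$

By Lemma 3.1(b), at each point of $\Omega_1$ some entry $\ell$ of some $D_k\mathcal F$ satisfies $|\ell(v)|\ge c$. There are finitely many choices, so it suffices to treat the subset where this holds for a fixed $k$ and $\ell$. All volumes below refer to that subset. Since $d\ge3$, we can choose two further modes $i$ and $j$. Let $\tau$ be the largest modulus of the entries of $D_iD_k\mathcal F$ and $D_jD_k\mathcal F$.

First apply Lemma B.1 to $\ell^{i,1},\ell^{i,2},\ell^{j,1},\ell^{j,2}$. With the variables in (B.2) we have $J=\ell^4$, and so

$$\operatorname{vol}\{\tau\le s\}\le C\epsilon s^4,\qquad0<s\le1.\tag{B.3}$$

Next split the set according to which entry $\psi$ attains $\tau$. By symmetry we may assume that it is an entry of $D_jD_k\mathcal F$. Apply Lemma B.1 to $\ell^{j,1},\ell^{j,2},\psi^{i,1},\psi^{i,2}$. The first two forms do not depend on $D_i$, so the Jacobian matrix is block triangular and $J=\ell^2\psi^2$. The first two forms are bounded by $\tau$ and the last two by $\delta$. Hence for $s\le1/2$,

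$$\operatorname{vol}\{s\le\tau\le2s,\ \delta\le u\}\le C\epsilon\,s^{-4}\lambda^{-2}s^2u^2=C\epsilon\,s^{-2}(u/\lambda)^2.$$

For $\tau\ge1/2$ we use only $\psi^{i,1}$ and $\psi^{i,2}$, with $J=\psi^2$, and get the bound $C\epsilon(u/\lambda)^2$. Summing over dyadic values of $\tau$ and adding (B.3), we arrive at

$$\operatorname{vol}\{\delta\le u\}\le C\epsilon\big(s^4+s^{-2}(u/\lambda)^2\big),\qquad0<s\le1.$$

The choice $s=(u/\lambda)^{1/3}$ completes the proof. $\square$
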